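# Harmonic Cube Rounding: Spectral Risk Bounds and Near-Optimal One-Step Updates for Randomly Ordered Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Cube sampling rounds prescribed inclusion probabilities by mean-preserving steps on a buffer of $L$ units. We bound its best possible complete-path risk from both sides by eigenvalue tails $\tau(r)$ of the variance-weighted contribution Gram matrix. The upper bound comes from a one-step rule, which chooses among Gram-orthogonal legal directions with probability inversely proportional to immediate variance. With $b$ balance constraints and any $r<L-b$, its risk in every order is at most $L(L-b)(L-b-r)^{-2}\tau(r)$ plus a landing term. Conversely, for every population in uniformly random order, every buffered policy that cannot see the future order has risk at least $(1-\varepsilon)\tau(O_\varepsilon(L\log^2L))$ minus a landing term. Under a fourth-moment condition, with inclusion probabilities bounded away from zero and one, the lower bound improves to $(1-\varepsilon)\tau(O(L))$ and also covers policies that know the entire order. In both settings the one-step rule, with a correspondingly larger buffer, matches the Bellman optimum up to a factor $1+O(\varepsilon)$ and a landing term. Always taking the smallest immediate variance can instead lose an unbounded factor, for every $L\ge2$, on a population without balance constraints.

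## 1 Introduction

A Cube step affects the final sketch through its own variance and through the state it leaves behind. Anonymous (2026) asks when the first effect is enough to guide the sampler. That paper identifies special geometries in which minimizing immediate variance is optimal or nearly so, and a six-unit instance in which it is not. Its lookahead policies are expensive to evaluate. Its fast buffered rule, Incremental Gram-Cube (IGC), has no comparison with the optimal risk.

This leaves two questions for populations of arbitrary size. How small can the complete-path risk be with a given buffer? Can a rule that does no planning come close to that value?

The first contribution is a one-step rule with a spectral risk guarantee. It replaces minimization of immediate variance by random choice with inverse-variance weights. It uses only the current buffer, yet it competes with removing the best low-dimensional subspace from all contributions in the population.

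The second contribution is a pair of lower bounds for randomly ordered populations. Each holds for the individual population and allows arbitrary mean-preserving moves, computation and side memory. For any population, planning without seeing the future order is worth at most a factor $O_\varepsilon(\log^2L)$ in buffer size, up to a factor $1+O(\varepsilon)$ in risk and a landing term. Under moment and probability assumptions the buffer factor is constant, even when the future order is known.

The third contribution shows that the usual local rules have no such guarantee. For each $L\ge2$, minimum immediate variance and minimum directional energy both have unbounded ratio to the optimum on unconstrained instances.

## 2 Related Work

The Cube method is due to Deville & Tillé (2004), and its buffered form to Chauvet & Tillé (2006). Breidt & Chauvet (2011) use its martingale variance decomposition. We take the control formulation and the matrix-sketching objective from Anonymous (2026).

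Spectral guarantees are known for designs that access the whole population, including the Gram–Schmidt walk (Harshaw et al., 2024) and the exact-marginal laws of Ercan (2026). Larsen (2019) steers a partial coloring with Gram eigenvectors and proves eigenvalue lower bounds for hereditary discrepancy. Carrell et al. (2025) give low-rank upper bounds for thinning. Positive quadrature has eigenvalue-tail guarantees when its weights may be chosen freely (Hayakawa et al., 2022; Neumayer et al., 2026). Frequent Directions has a factor $L/(L-r)$ for a sketch made of linear combinations of rows (Ghashami et al., 2016). We know of no earlier two-sided spectral bound on the optimal risk of buffered rounding for an individual population.

Online vector balancing can obtain much smaller error by biasing each decision against the accumulated error (Alweiss et al., 2021). Such decisions are not conditionally mean preserving, so they lie outside the class studied here.

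**Origins of the tools.** Inverse-cost randomization is the idea behind the Harmonic caching algorithm (Raghavan & Snir, 1994). Comparison with an optimum that has less memory goes back to Sleator & Tarjan (1985). Lemma 10 adapts the cut-norm argument of Rudelson & Vershynin (2007) to sparse coefficients.

## 3 Buffered Complete-Path Cube Control

A population consists of probabilities $0<\pi_i<1$ and contributions $Z_i$, $1\le i\le N$, in a finite-dimensional Euclidean space. Matrices carry the Frobenius inner product. Put

$$q_i=\pi_i(1-\pi_i),\qquad \xi=\max_i\|Z_i\|,\qquad G_{ij}=\langle Z_i,Z_j\rangle,\qquad A=\sum_iq_i\,Z_i\otimes Z_i .$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, padded with zeros. The nonzero ones are those of the matrix $(\sqrt{q_iq_j}\,G_{ij})$. Define

$$\tau(r)=\sum_{j>r}\lambda_j=\min_{\dim V\le r}\sum_iq_i\operatorname{dist}(Z_i,V)^2. \tag{1}$$

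Independent sampling has risk $\tau(0)$.

The state $p\in[0,1]^N$ starts at $\pi$, and units are read in sequence. The *buffer* $W$ consists of the units that have been read and are still fractional. An *$L$-buffer policy* performs a bounded number of operations of two kinds.

- A **read** takes the next unit. It is allowed when $|W|<L$.
- A **move** replaces $p$ by $p+\Delta\in[0,1]^N$. Here $\Delta$ is supported on $W$ and has conditional mean zero given everything the policy has seen.

The policy ends at a vector $I\in\{0,1\}^N$, so its moves include landing. Its complete-path risk is

$$J=\mathbb E\Big\|\sum_i(I_i-\pi_i)Z_i\Big\|^2 .$$

An *online* policy knows the population and its own history, but not the order of the unread units. A *clairvoyant* policy also knows the entire order. Write $J_L^{\rm on}$ and $J_L^{\rm cl}$ for the infima of $J$ over these classes when the order is uniformly random. Then $J_L^{\rm cl}\le J_L^{\rm on}$. Neither benchmark has to respect balance constraints, so restricting the actions or the landing kernel can only increase it.

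**Proposition 1 (Martingale accounting).** Every policy has $\mathbb EI=\pi$. Suppose a bounded vector $y_i$, which may depend on the history, is fixed when unit $i$ is read. Let $\bar p$ be the state at a stopping time. Summing over the moves made and the units read by that time,

$$\mathbb E\Big\|\sum_i(\bar p_i-\pi_i)y_i\Big\|^2=\mathbb E\sum_{\rm moves}\Big\|\sum_i\Delta_iy_i\Big\|^2, \tag{2}$$

$$\mathbb E\sum_{\rm moves}\sum_i\Delta_i^2\|y_i\|^2=\mathbb E\sum_i\big[q_i-\bar p_i(1-\bar p_i)\big]\|y_i\|^2. \tag{3}$$

These facts are standard. Equation (2) is orthogonality of martingale differences. Equation (3) holds because the conditional expected decrease of $p_i(1-p_i)$ in a move equals the conditional mean of $\Delta_i^2$.

## 4 The Success Side

Let $a_i\in\mathbb R^b$ be balance variables, with $0\le b<L$. A direction $u$ supported on $W$ is *legal* if $\sum_iu_ia_i=0$. Let $\alpha^+,\alpha^->0$ be the largest steps along $u$ and $-u$ that stay in the cube. The *maximal step* takes $\Delta=\alpha^+u$ with probability $\alpha^-/(\alpha^++\alpha^-)$ and $\Delta=-\alpha^-u$ otherwise. Its immediate variance is

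$$c(p,u)=\alpha^+\alpha^-\,u^\top Gu .$$

**The harmonic rule $\mathsf H_L$.** Repeat the following until all coordinates are integral.

1. Read until $|W|=L$ or the input is exhausted.
2. While no nonzero legal direction exists, drop the last remaining balance constraint.
3. Find a basis $u_1,\dots,u_k$ of the legal directions with $u_\ell^\top Gu_{\ell'}=0$ for $\ell\ne\ell'$.
4. If some $c(p,u_\ell)$ is zero, choose such an $\ell$. Otherwise choose $\ell$ with probability proportional to $1/c(p,u_\ell)$. Take the maximal step along $u_\ell$.

Step 2 is the usual landing by suppression of variables. It acts only when at most $b$ fractional units remain in the population. If the first constraint is sample mass and $\sum_i\pi_i$ is an integer, that constraint is never dropped and the sample size is exact.

**Theorem 2 (Spectral guarantee).** For every population, every order and every integer $0\le r<L-b$,

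$$J(\mathsf H_L)\le\frac{L(L-b)}{(L-b-r)^2}\,\tau(r)+\frac{(b+1)L}{4}\,\xi^2 .$$

The inverse-variance weights make each increment of the estimator isotropic in a subspace of dimension at least $L-b$. Most of that subspace lies outside any fixed $r$-dimensional space $V$. The cost of the step can therefore be charged to variance spent outside $V$, although the rule never learns $V$ (Appendix A.1).

**Theorem 3 (Lower bound for every population).** Let $L\ge2$ and $0<\varepsilon\le1/2$. For every population and every integer

$$r\ge16\,\varepsilon^{-1}\ln(6/\varepsilon)\,L\,\lceil\log_2L\rceil^2,$$

we have

$$J_L^{\rm on}\ge(1-\varepsilon)\,\tau(r)-\frac L4\,\xi^2 .$$

The difficulty is that a policy chooses which units to retain, so its buffer need not resemble a random sample. The proof splits each arriving contribution into about $\log_2L$ pieces. The leading pieces are orthogonal within every buffer and cannot cancel. Later pieces may be more aligned, but they lie in proportionally smaller subspaces that are fixed before the unit is seen (Appendix A.2).

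**Theorem 4 (Lower bound with full lookahead).** Suppose $q_i\ge q_0>0$ for all $i$, and

$$\frac1N\sum_i\langle v,Z_i\rangle^4\le\kappa\Big(\frac1N\sum_i\langle v,Z_i\rangle^2\Big)^2\quad\text{for all }v, \tag{4}$$

where $\kappa\ge1$. For $0<\varepsilon\le1/2$ there is a constant $C$, depending only on $q_0$ and $\varepsilon$, such that every integer $r\ge C\kappa L$ satisfies

$$J_L^{\rm cl}\ge(1-\varepsilon)\,\tau(r).$$

Here the proof divides the reading sequence into dyadic blocks. Within a short random block, no choice of bounded coefficients gives much cancellation. At most $L$ fractional units cross each block boundary, and their effect decreases geometrically with block length (Appendix A.3).

**Corollary 5 (Near-optimality without planning).** Let $L,\varepsilon,r$ be as in Theorem 3, and let $L'\ge(b+r)/\varepsilon$ be an integer. For every population, and with $\mathsf H_{L'}$ run in any order,

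$$J(\mathsf H_{L'})\le(1-\varepsilon)^{-3}J_L^{\rm on}+\frac{(b+1)L'}{2}\,\xi^2 .$$

Thus $L'=O_\varepsilon(b+L\log^2L)$ suffices. Under the assumptions of Theorem 4, and with its choice of $r$, the same bound holds with $J_L^{\rm cl}$. In that case $L'=O_{q_0,\varepsilon}(b+\kappa L)$ suffices.

*Proof.* The leading factor in Theorem 2 is at most $(1-\varepsilon)^{-2}$. Substitute the bound on $\tau(r)$ from Theorem 3 or Theorem 4. Theorem 3 contributes an extra term of at most $2L\xi^2\le L'\xi^2/4$. □

The additive terms do not accumulate along the path. Replicating a population $m$ times multiplies every $\tau(r)$ by $m$ and leaves $\xi$ unchanged.

## 5 The Failure Side

Consider two rules that fill the buffer and then take a maximal step. The *myopic* rule minimizes $c(p,u)$ over nonzero legal directions. The *minimum-energy* rule minimizes $u^\top Gu/u^\top u$, which is the criterion used by IGC.

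**Theorem 6 (Unbounded separation).** For every $L\ge2$ and $n\ge1$ there is a population of $n+2L$ rank-one positive semidefinite contributions, with $\pi_i=1/2$ and $b=0$, such that in uniformly random order both rules have risk at least $n/8$ under any tie convention, whereas $J(\mathsf H_L)\le5L$.

*Proof.* Take $n$ *light* units with $Z_i=e_0e_0^\top$. Take $2L$ *heavy* units $w_je_je_j^\top$, $1\le j\le2L$, with distinct $w_j\in(1,\sqrt2]$.

Consider either minimizing rule at a full buffer. If the buffer holds at least two light units, the rule takes a zero-cost step. Such a step changes only light coordinates and preserves their sum. Inductively, heavy units in the buffer have value $1/2$, and the light coordinates sum to a multiple of $1/2$. Hence a full buffer with at most one light unit has all values $1/2$ and a diagonal Gram matrix. There

$$c(p,u)=\frac{\sum_iu_i^2\|Z_i\|^2}{4\|u\|_\infty^2},$$

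so both rules round only the unit of smallest norm. This completes the induction.

A full buffer therefore loses a heavy unit only when it holds $L$ of them. Every light unit read after the $(L-1)$st heavy unit is rounded alone, at cost $1/4$. A given light unit arrives that late with probability $(L+2)/(2L+1)>1/2$, and (2) gives $J\ge n/8$.

Finally, $\tau(1)\le L$ and $\xi^2\le2$. Theorem 2 with $r=1$ gives $J(\mathsf H_L)\le4L+L/2$. □

## 6 Consequences for Gram Sketching and PCA

For rows $z_i\in\mathbb R^d$, put $Z_i=z_iz_i^\top/\pi_i$. Then $\sum_iI_iZ_i$ is an unbiased sketch of $\sum_iz_iz_i^\top$, with mean squared Frobenius error $J$. For Gaussian rows the bounds are explicit.

**Corollary 7 (Gaussian rows).** Let the rows be independent centered Gaussians whose covariance $\Sigma$ has eigenvalues $\sigma_1,\dots,\sigma_d>0$. Let all $\pi_i$ equal a fixed $\pi_0\in(0,1)$, and fix $L\ge\max(4,4b)$ and $0<\varepsilon\le1/2$. Let $t(r)$ be the sum of the numbers $2\sigma_i\sigma_j$, $i\le j$, after the $r$ largest are removed. Put $\rho_N=\pi_0/((1-\pi_0)N)$. There is an integer $C_1=C_1(\pi_0,\varepsilon)$ such that, almost surely over the rows,

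$$(1-\varepsilon)\,t(C_1L)\le\liminf_{N\to\infty}\rho_NJ_L^{\rm cl}\le\limsup_{N\to\infty}\rho_NJ(\mathsf H_L)\le4\,t(\lfloor L/4\rfloor-1),$$

where the order is uniformly random.

Appendix A.4 gives the proof and the calculations for two cases.

- For $\sigma_i=i^{-a}$ with $a>1$ and $d\ge2C_1L$, the optimal normalized risk is $\Theta(L^{1-a}\log^aL)$, with constants depending on $a$ and $\pi_0$. The harmonic rule attains this order with the same buffer.
- For isotropic rows, fixed $\pi_0$ and $L=o(d^2)$, no buffered policy saves a fixed fraction of the limiting risk of independent sampling as $d\to\infty$. Once $L>b+d(d+1)/2$, the limiting normalized risk of $\mathsf H_L$ is zero.

Corollary 7 of Anonymous (2026) bounds the expected excess rank-$k$ PCA reconstruction loss by $\sqrt{2kJ}$. Theorem 2 can be substituted directly. Our lower bounds concern Gram risk only.

## 7 Efficient Evaluation of the Harmonic Rule

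Every maximal step fixes a coordinate, so there are at most $N$ steps. Step 3 is Gram–Schmidt for the form $u^\top Gv$. A vector of zero energy is already orthogonal to all others for this form and needs no division. Each step therefore takes $O(L^3)$ arithmetic operations.

For Gram sketches, $G_{ij}=(z_i^\top z_j)^2/(\pi_i\pi_j)$. Keeping surviving entries, as IGC does, leaves at most $L$ new inner products per read. Selecting the sample takes $O(N(Ld+L^3))$ operations and $O(Ld+L^2)$ working storage.

With four units and two independent constraints, the legal space is a plane. The basis can then be the IGC direction together with the other eigendirection of the same $2\times2$ problem.

## 8 Limitations

The lower bounds concern sequential buffers, conditionally mean-preserving moves and uniformly random order. They do not cover the norm-sorted order used by IGC, or policies that choose each step's support freely from the whole population. Some assumption on order is necessary: adjacent duplicate pairs with $\pi_i=1/2$ give zero risk at $L=2$, whatever the spectrum.

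We do not know whether the factor $\log^2L$ in Theorem 3 can be removed. The constant in Theorem 4 is large and deteriorates as $q_0\to0$. Corollary 5 needs a larger buffer and an additive term, so it is uninformative for very small populations. All statements assume exact arithmetic, and no experiments are reported.

## 9 Conclusion

For randomly ordered populations, the optimal online risk of buffered Cube rounding lies between two eigenvalue tails, up to factors near one and landing terms. For fixed accuracy and a fixed number of constraints, their indices differ by a factor $O(\log^2L)$ in general, and by a constant factor under the assumptions of Theorem 4. The upper bound needs only immediate variances, used as inverse sampling weights.

## References

Ryan Alweiss, Yang P. Liu, and Mehtaab Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

Anonymous. Cube rounding for matrix sketching: Complete-path risk and efficient Gram-aware updates. Under review at ICLR 2027, 2026.

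F. Jay Breidt and Guillaume Chauvet. Improved variance estimation for balanced samples drawn via the cube method. *Journal of Statistical Planning and Inference*, 141(1):479–487, 2011.

Annabelle Michael Carrell, Albert Gong, Abhishek Shetty, Raaz Dwivedi, and Lester Mackey. Low-rank thinning. In *ICML*, 2025.

Guillaume Chauvet and Yves Tillé. A fast algorithm for balanced sampling. *Computational Statistics*, 21:53–62, 2006.

Jean-Claude Deville and Yves Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91(4):893–912, 2004.

Eren Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

Mina Ghashami, Edo Liberty, Jeff M. Phillips, and David P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5):1762–1792, 2016.

Christopher Harshaw, Fredrik Sävje, Daniel A. Spielman, and Peng Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 2024.

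Satoshi Hayakawa, Harald Oberhauser, and Terry Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

Kasper Green Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. In *STACS*, 2019.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Sebastian Neumayer, Martin Schäfer, and Tino Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

Prabhakar Raghavan and Marc Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38(6), 1994.

Mark Rudelson and Roman Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007.

Daniel D. Sleator and Robert E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

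## A Full Proofs

### A.1 Proof of Theorem 2

For a subspace $V$, let $R_i$ be the component of $Z_i$ orthogonal to $V$, and put

$$\Phi_V(p)=\sum_ip_i(1-p_i)\|R_i\|^2 .$$

**Lemma 8 (One-step charging).** Suppose a harmonic step has $m$ buffered units and a $k$-dimensional legal space. If $\dim V\le r<k$, then, conditionally on the past,

$$\mathbb E\Big\|\sum_i\Delta_iZ_i\Big\|^2\le\frac{mk}{(k-r)^2}\Big(\Phi_V(p)-\mathbb E\,\Phi_V(p+\Delta)\Big).$$

*Proof.* The decrease on the right equals $\sum_i\|R_i\|^2\,\mathbb E\Delta_i^2\ge0$. This settles the case of a zero-variance step.

Otherwise rescale the basis so that $u_\ell^\top Gu_\ell=1$, which changes neither the maximal steps nor their variances. The vectors $f_\ell=\sum_iu_\ell(i)Z_i$ are now orthonormal, and $c_\ell:=c(p,u_\ell)=\alpha_\ell^+\alpha_\ell^-$. Put $\theta=(\sum_\ell1/c_\ell)^{-1}$. Direction $\ell$ is chosen with probability $\theta/c_\ell$, so

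$$\mathbb E\Delta\Delta^\top=\theta\,\Gamma,\qquad\Gamma=\sum_\ell u_\ell u_\ell^\top .$$

The step therefore costs $\theta k$, and the potential decreases by $\theta\sum_i\|R_i\|^2\Gamma_{ii}$ in expectation.

Let $P$ be the orthogonal projection onto $V^\perp$. Orthonormality of the $f_\ell$ and two applications of Cauchy–Schwarz give

$$k-r\le\sum_\ell\langle Pf_\ell,f_\ell\rangle=\sum_{i\in W}\Big\langle R_i,\sum_\ell u_\ell(i)f_\ell\Big\rangle\le\sum_{i\in W}\|R_i\|\sqrt{\Gamma_{ii}}\le\Big(m\sum_i\|R_i\|^2\Gamma_{ii}\Big)^{1/2}.$$

The decrease is thus at least $\theta(k-r)^2/m$. □

Choose $V$ attaining (1), so that $\Phi_V(\pi)=\tau(r)$. At a full buffer, $m=L$ and $k\ge L-b$. The function $k/(k-r)^2$ decreases for $k>r$. Summing Lemma 8 bounds the expected cost of all full-buffer steps by $L(L-b)(L-b-r)^{-2}\tau(r)$.

The other steps occur after the input is exhausted, and fewer than $L$ coordinates are fractional when they begin. Apply Lemma 8 with $V=\{0\}$ and $r=0$. The potential is then at most $L\xi^2/4$. Also $m/k\le b+1$, because $k\ge\max(1,m-b)$. These steps cost at most $(b+1)L\xi^2/4$ in expectation. Equation (2) adds the two costs. □

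### A.2 Proof of Theorem 3

**Flattening the spectrum.** If $\lambda_r=0$, then $\tau(r)=0$ and there is nothing to prove. Otherwise put $\mu=\lambda_r$. Let $T$ multiply each eigenvector of $A$ with eigenvalue $\lambda>\mu$ by $\sqrt{\mu/\lambda}$, and fix the other eigenvectors. The vectors $Y_i=TZ_i$ satisfy

$$\sum_iq_iY_i\otimes Y_i\preceq\mu\,\mathrm{Id},\qquad F:=\sum_iq_i\|Y_i\|^2=r\mu+\tau(r). \tag{5}$$

Since $T$ is a contraction, the risk of a given policy can only decrease when it is measured with the $Y_i$.

**Splitting the contributions.** Fix an online policy and let $h=\lceil\log_2L\rceil$. When unit $i$ is read, we attach to it pieces $y_i^0,\dots,y_i^h$ that never change afterwards. At any time, for $0\le k\le h$, put

$$S_k=\sum_{j\in W:\ y_j^k\ne0}\frac{y_j^k\otimes y_j^k}{\|y_j^k\|^2}.$$

Just before a read, let $P_k$ be the spectral projection of $S_k$ onto eigenvalues strictly greater than $2^k-1$. Set

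$$Q_0=\mathrm{Id}-P_0,\qquad Q_k=(\mathrm{Id}-P_k)P_{k-1}\cdots P_0\quad(1\le k\le h).$$

These operators are determined before the next unit is seen. If that unit is $i$, define $y_i^k=Q_kY_i$.

**Lemma 9 (Splitting under insertions and deletions).** Along every path:

1. $Y_i=\sum_{k=0}^hy_i^k$.
2. The vectors $y_i^0$, $i\in W$, are pairwise orthogonal.
3. For every $u$ supported on $W$, $\|\sum_iu_iy_i^k\|^2\le2^k\sum_iu_i^2\|y_i^k\|^2$.
4. $\|P_0\|_{\rm HS}^2\le L$, and $2^k\|Q_k\|_{\rm HS}^2\le4L$ for $k\ge1$.

*Proof.* Before a read, $\operatorname{tr}S_k\le L-1\le2^h-1$. Hence $P_h=0$, and the sum of the $Q_k$ telescopes to the identity. This proves (1). The new piece $y_i^0$ lies in the kernel of $S_0$, which proves (2).

For (3) it suffices to show that $S_k\preceq2^k\,\mathrm{Id}$ at all times. Removing a unit preserves this inequality. A new piece lies in the range of $\mathrm{Id}-P_k$. That range is invariant under $S_k$, and the eigenvalues there are at most $2^k-1$. Adding the new rank-one projection raises them to at most $2^k$ and leaves the complementary block unchanged.

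Finally, the trace bound gives $\operatorname{rank}P_0\le L$ and $\operatorname{rank}P_j\le L/(2^j-1)$ for $j\ge1$. Thus $\operatorname{rank}P_j\le2^{1-j}L$ for all $j\ge0$. For $k\ge1$, $Q_k$ is a contraction of rank at most $\operatorname{rank}P_{k-1}$, which proves (4). □

**Using the random order.** Given the past, the $t$th unit $i_t$ is uniform among the $N-t+1$ unread units. By (5), every operator $Q$ determined before that read satisfies

$$\mathbb E\big[q_{i_t}\|QY_{i_t}\|^2\mid\text{past}\big]\le\frac{\mu\|Q\|_{\rm HS}^2}{N-t+1}. \tag{6}$$

Let $\delta=\varepsilon/2$ and $n=\lceil(1-\delta)N\rceil$. Since $N-n+1>\delta N$,

$$s:=\sum_{t\le n}\frac1{N-t+1}\le1+\ln(1/\delta)\le\ln(6/\varepsilon).$$

Stop immediately after the $n$th read and call the state $\bar p$. Define

$$X^k=\sum_{t\le n}(\bar p_{i_t}-\pi_{i_t})\,y_{i_t}^k .$$

By Proposition 1 and Lemma 9(2),

$$\mathbb E\|X^0\|^2=\mathbb E\sum_{t\le n}\big[q_{i_t}-\bar p_{i_t}(1-\bar p_{i_t})\big]\|y_{i_t}^0\|^2 .$$

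At most $L$ of these units are still fractional, and $\|y_i^0\|\le\xi$. Each $i_t$ is marginally uniform, and $\|y_i^0\|^2=\|Y_i\|^2-\|P_0Y_i\|^2$ with $P_0$ taken at its read. Using (6),

$$\mathbb E\|X^0\|^2\ge(1-\delta)F-L\mu s-L\xi^2/4. \tag{7}$$

For $k\ge1$, Proposition 1, Lemma 9(3)–(4) and (6) give

$$\mathbb E\|X^k\|^2\le2^k\,\mathbb E\sum_{t\le n}q_{i_t}\|y_{i_t}^k\|^2\le4L\mu s .$$

Hence $\mathbb E\|X^1+\cdots+X^h\|^2\le4h^2L\mu s$.

By (2), stopping can only reduce the risk, so $J\ge\mathbb E\|\sum_kX^k\|^2$. Apply the inequality $\|x+y\|^2\ge(1-\delta)\|x\|^2-(\delta^{-1}-1)\|y\|^2$ and (7) to obtain

$$J\ge(1-2\delta)F-\frac{4h^2L\mu s}{\delta}-\frac{L\xi^2}4=(1-\varepsilon)\tau(r)+\mu\Big[(1-\varepsilon)r-\frac{8h^2Ls}{\varepsilon}\Big]-\frac{L\xi^2}4 .$$

The bracket is nonnegative by the assumptions on $r$ and $\varepsilon$. □

### A.3 Proof of Theorem 4

Again assume $\mu=\lambda_r>0$, which implies $N\ge r$. With the same contraction $T$, now put

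$$Y_i=\sqrt{q_0N/\mu}\;TZ_i,\qquad K=\frac1N\sum_i\|Y_i\|^2,\qquad F=\sum_iq_i\|Y_i\|^2=\frac{q_0N}{\mu}\big(r\mu+\tau(r)\big).$$

It suffices to show that $X=\sum_i(I_i-\pi_i)Y_i$ has $\mathbb E\|X\|^2\ge(1-\varepsilon)F$. Note that $q_0NK\le F\le NK$, so $K\ge q_0r$. From (4), (5) and $q_i\ge q_0$,

$$\frac1N\sum_i\langle v,Y_i\rangle^2\le\|v\|^2,\qquad\frac1N\sum_i\langle v,Y_i\rangle^4\le\kappa\|v\|^4,\qquad\frac1N\sum_i\|Y_i\|^4\le\kappa K^2. \tag{8}$$

For the last inequality, apply (4) to each coordinate of the $Y_i$ and use Minkowski's inequality on the sum of squared coordinates.

**Lemma 10 (Cancellation in a random block).** Let $S$ contain each unit independently with probability $n/N$, where $0<n\le N$. Consider either of two cases:

- $\mathcal X(S)=[-1,1]^S$ and $\beta=n$;
- $\mathcal X(S)$ consists of the vectors in $[-1,1]^S$ with at most $L$ nonzero entries, and $\beta=(\kappa nL^3)^{1/4}$.

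Then

$$\mathbb E\sup_{x\in\mathcal X(S)}\Big|\sum_{i\ne j}x_ix_j\langle Y_i,Y_j\rangle\Big|\le16\beta^2+32\beta\sqrt{nK}.$$

*Proof.* Write $Y(x)=\sum_ix_iY_i$. Fix a set $B$ of units and a nonempty compact set $\mathcal Y$ of vectors, and let $D=\max_{y\in\mathcal Y}\|y\|$. Put $g=\sum_{j\in S\cap B}\epsilon_jY_j$, with independent uniform signs $\epsilon_j$. Then $\mathbb E\|g\|\le\sqrt{nK}$. We first show

$$\mathbb E\sup_{y\in\mathcal Y}\ \sup_{x\in\mathcal X(S\cap B)}\langle Y(x),y\rangle\le2\beta D+2\,\mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle . \tag{9}$$

We may assume $D>0$. Let $\varphi(a)=(|a|-\vartheta)_+$, with $\vartheta=0$ in the first case and $\vartheta=\beta D/L$ in the second. In both cases,

$$\langle Y(x),y\rangle\le\beta D+\sum_{j\in S\cap B}\varphi(\langle Y_j,y\rangle).$$

For fixed $y$, the last sum has mean at most $\beta D$. Indeed, (8) bounds the mean by $nD$ in the first case and by $n\kappa D^4/\vartheta^3$ in the second. By symmetrization, the expected supremum of the centered sum is at most

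$$2\,\mathbb E\sup_y\sum_{j\in S\cap B}\epsilon_j\varphi(\langle Y_j,y\rangle).$$

The contraction inequality states that $\mathbb E\sup_{t\in\mathcal T}\sum_j\epsilon_j\varphi(t_j)\le\mathbb E\sup_{t\in\mathcal T}\sum_j\epsilon_jt_j$ for bounded $\mathcal T$ and 1-Lipschitz $\varphi$ with $\varphi(0)=0$ (Ledoux & Talagrand, 1991, Eq. (4.20)). Applying it conditionally on $S$ proves (9).

Let $B'$ be the complement of $B$. Condition on $S\cap B'$ and apply (9) to $\mathcal Y=\{Y(x'):x'\in\mathcal X(S\cap B')\}$. Two further uses of (9), both on $B'$, bound the resulting terms.

- Taking the unit ball as the test set gives $\mathbb ED\le2\beta+2\sqrt{nK}$.
- The vector $g$ is independent of $S\cap B'$. Conditioning on $g$ and taking the test set $\{g\}$ gives $\mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle\le2\beta\sqrt{nK}$, since the last term of (9) vanishes for a singleton.

Consequently,

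$$\mathbb E\sup_{x\in\mathcal X(S\cap B),\ x'\in\mathcal X(S\cap B')}\langle Y(x),Y(x')\rangle\le4\beta^2+8\beta\sqrt{nK}.$$

The coefficient sets are symmetric, so this also bounds the absolute value. For a uniformly random subset $B$,

$$\sum_{i\ne j}x_ix_j\langle Y_i,Y_j\rangle=4\,\mathbb E_B\sum_{i\in B,\ j\notin B}x_ix_j\langle Y_i,Y_j\rangle .$$

Taking absolute values, suprema and expectations finishes the proof. □

**Parameters.** Choose $\eta\in(0,q_0^2/2500)$, depending only on $q_0$ and $\varepsilon$, so small that

$$\sqrt{1-50\sqrt\eta/q_0}-61\,\eta^{1/8}/\sqrt{q_0}\ge\sqrt{1-\varepsilon}. \tag{10}$$

Take $C=2/(q_0\eta^2)$. Then $K\ge2\kappa L/\eta^2\ge L$ and $N\ge\kappa L/\eta$. Choose an integer $H\ge0$ such that $n_0=N2^{-H}$ lies in $[\kappa L/\eta,\,2\kappa L/\eta)$. In particular, $n_0\le\eta K$.

**Dyadic decomposition.** Generate the order by sorting independent uniform times $t_i\in[0,1)$. Let $p(t)$ be the state just before the first unit with $t_i\ge t$ is read, or the terminal state if there is no such unit. Conditionally on all the times, $p(t)$ is a martingale with $p(1)=I$. Moreover $p_i(t)=\pi_i$ for $t\le t_i$.

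For $0\le k\le H$, a *level-$k$ block* is a dyadic interval $[v,w)$ of length $2^{k-H}$. Define its coefficient vector $x$ as follows, with all unlisted entries zero.

- At level $0$, $x_i=p_i(w)-p_i(v)$ for $t_i\in[v,w)$.
- At level $k\ge1$, with midpoint $m$, $x_i=p_i(w)-p_i(m)$ for $t_i\in[v,m)$.

At levels $k\ge1$ there are at most $L$ nonzero entries, because they belong to units in the buffer at time $m$. Let $X_k$ be the sum of $Y(x)$ over the level-$k$ blocks. Let $D_k$ be the expected sum of $\sum_ix_i^2\|Y_i\|^2$ over those blocks.

The time intervals used for unit $i$ partition the interval from the start of its level-$0$ block to $1$. Telescoping and orthogonality of its increments give

$$X=\sum_{k=0}^HX_k,\qquad\sum_{k=0}^HD_k=F.$$

Different blocks at one level use disjoint time intervals, so their vectors $Y(x)$ are orthogonal in $L^2$. The units arriving in any fixed interval form a set $S$ of the kind in Lemma 10. That lemma bounds a supremum over coefficients, so it applies however the policy uses the future order.

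**Levels $k\ge1$.** The left half of a block has expected size $n=2^{k-1}n_0$, and there are $N/(2n)$ blocks. Put $\gamma_k=\kappa L/n\le2^{1-k}\eta$. By Cauchy–Schwarz and (8), each block satisfies

$$\mathbb E\sum_ix_i^2\|Y_i\|^2\le\sqrt L\;\mathbb E\Big(\sum_{i\in S}\|Y_i\|^4\Big)^{1/2}\le nK\gamma_k^{1/2}.$$

In the sparse case of Lemma 10, $\beta^2=nL\gamma_k^{1/2}\le nK\gamma_k^{1/2}$. The off-diagonal terms of a block therefore contribute at most $48nK\gamma_k^{1/4}$. Summing over blocks,

$$D_k\le\tfrac12NK\gamma_k^{1/2},\qquad\mathbb E\|X_k\|^2\le25NK\gamma_k^{1/4}.$$

The resulting geometric series give

$$\sum_{k\ge1}D_k\le2\sqrt\eta\,NK,\qquad\sum_{k\ge1}\big(\mathbb E\|X_k\|^2\big)^{1/2}\le61\,\eta^{1/8}\sqrt{NK}.$$

**Level $0$.** Apply the first case of Lemma 10 to each of the $N/n_0$ blocks:

$$\mathbb E\|X_0\|^2\ge D_0-NK\Big(16\frac{n_0}K+32\sqrt{\frac{n_0}K}\Big)\ge F-50\sqrt\eta\,NK .$$

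The triangle inequality in $L^2$, the bound $NK\le F/q_0$ and (10) now give $\mathbb E\|X\|^2\ge(1-\varepsilon)F$. □

### A.4 Proof of Corollary 7

On symmetric matrices, $\rho_NA$ converges almost surely to the operator

$$M\mapsto\mathbb E[(z^\top Mz)\,zz^\top]=2\Sigma M\Sigma+\langle\Sigma,M\rangle\Sigma .$$

The first summand has eigenvalues $2\sigma_i\sigma_j$, $i\le j$. The second is positive semidefinite of rank one. By interlacing, the limit of $\rho_N\tau(r)$ lies between $t(r)$ and $t(r-1)$ for $r\ge1$.

Gaussian hypercontractivity gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for polynomials $f$ of degree at most two. The empirical second and fourth moments of $z^\top Mz$ converge uniformly over symmetric $M$ of unit norm, and the limiting second moment is bounded away from zero there. Thus (4) holds with $\kappa=82$ for all large $N$, almost surely. Theorem 4 gives the lower bound with $C_1=\lceil82C\rceil$.

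Since $\mathbb E\|z\|^4<\infty$, we have $\xi^2/N\to0$ almost surely. Theorem 2 with $r=\lfloor L/4\rfloor$ has leading factor at most $4$ and gives the upper bound. The middle inequality holds because $\mathsf H_L$ is an $L$-buffer policy.

For $\sigma_i=i^{-a}$, the number of pairs of positive integers $i\le j$ with $ij\le x$ is $\Theta(x\log x)$. The $r$th largest product in the infinite array is therefore $\Theta((r/\log r)^{-a})$. When $d\ge2r$, the $2r$ largest products all occur in the finite array. Hence $t(r)=\Theta(r^{1-a}\log^ar)$.

For isotropic rows with $\Sigma=\mathrm{Id}$, $t(r)=(d(d+1)-2r)_+$, whereas independent sampling has limiting normalized risk $\mathbb E\|z\|^4=d(d+2)$. Finally, $\tau(d(d+1)/2)=0$, so only the landing term of Theorem 2 remains when $L>b+d(d+1)/2$. □
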